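# Sharp limits on learning spin-chain dynamics from short-range states inside a symmetry sector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational fast-forwarding learns one time step of an evolution from simple input states and then iterates the learned model. Gibbs et al. asked how to do this most efficiently when the simulation and the training data are confined to a subspace. For two sectors of an $n$-qubit chain, we determine how well the best such data can perform, in the worst case over sector-preserving models. The answer depends on the correlation range $r$ of the inputs, which is at most twice their preparation depth. At half filling, the optimal ratio of simulation infidelity to expected training cost is $\Theta(n/r+n^2/r^3)$ for $4\le r\le n$. In the singlet sector, zero cost certifies nothing when $r$ is below a small multiple of $\sqrt n$. Between a large multiple of $\sqrt n$ and a small multiple of $n$, the cost that certifies a fixed fidelity is $\exp[-\Theta(\frac nr\log\frac nr)]$. Randomly paired two-qubit singlets of unrestricted range remove the obstruction, with a ratio of at most $(n+2)/(n-1)$.

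---

***Introduction.*** Simulating time evolution is among the oldest proposed uses of a quantum computer [1]. On noisy hardware its main obstacle is a circuit depth that grows with the simulated time. Variational fast-forwarding avoids this growth by learning a diagonalized model of a single short step [2, 3].

The Resource-Efficient Fast Forwarding (REFF) algorithm of Gibbs et al. [4] learns this model from random product states. Its guarantee has two ingredients. A small cost on the training set implies a small expected cost [5]. A small expected cost on product states in turn implies a small error on the whole Hilbert space, at the price of a factor of two [6].

Often only one symmetry sector is of interest, and fitting the others wastes parameters. Ref. [4] therefore closes by proposing to train only on states from the relevant subspace, and asks how to do so most efficiently. Its own examples supply two natural cases: the half-filled sector of the XY chain and the singlet sector of the Heisenberg chain.

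Several later results bear on this question. Haug and Kim [7] found that symmetric data can increase the number of training states needed. Ref. [8] studies training on Haar-random single-excitation states. Favre, Angrisani and Holmes [9] bound the transfer between two given ensembles using their first two moments, with an additive penalty for bias. On the many-body side, number-conserving random circuits approach designs only diffusively [10]. Moharramipour et al. [11] showed that the maximally mixed singlet state has logarithmic entanglement and requires linear depth to prepare. These results leave open whether a carefully designed shallow ensemble could be good training data without resembling a random state of the sector.

In this letter we optimize over all ensembles of a given correlation range and prove matching upper and lower bounds for both sectors. At constant depth, the factor of two becomes $\Theta(n^2)$ at half filling and infinite for singlets.

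***General Framework.*** Consider an open chain of $n\ge4$ qubits, with $n$ even. Let $\mathcal S$ be a subspace with dimension $d$ and projector $\Pi_{\mathcal S}$, and write $\tau(A)=\mathrm{Tr}[\Pi_{\mathcal S}A]/d$. The target step $U$ and the model $V$ are unitaries that preserve $\mathcal S$. Their mismatch is $E=U^\dagger V$.

For an ensemble $P$ of pure states in $\mathcal S$, define the loss, the expected training cost and the sector cost by

$$
\ell(E,\psi)=1-|\langle\psi|E|\psi\rangle|^2,\qquad C_P(E)=\mathbb E_{\psi\sim P}\,\ell(E,\psi),\qquad C_{\mathcal S}(E)=1-|\tau(E)|^2 .
$$

The fidelity between $V^M$ and $U^M$, averaged over Haar-random states of $\mathcal S$, obeys $1-\overline F_M=\frac d{d+1}C_{\mathcal S}(U^{-M}V^M)$ [12].

The *overhead* $\kappa(P)$ is the smallest constant, possibly infinite, such that

$$
C_{\mathcal S}(E)\le\kappa(P)\,C_P(E)\quad\text{for every sector-preserving unitary }E .
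$$

It takes the place of the factor of two in the analysis of REFF. A model with $K$ parameterized local gates that reaches cost $\widehat C$ on $N$ samples from $P$ satisfies, with high probability,

$$
1-\overline F_M\le \kappa(P)\,M^2\left[\widehat C+\mathcal O\!\left(\sqrt{K\log K/N}\right)\right]. \tag{1}
$$

We say that a state has *range* $r\geq1$ if, for every $a$, its reduced state on the sites $[1,a]\cup[a+r+1,n]$ is the product of the two marginals. An ensemble has range $r$ if all its states do. A nearest-neighbor circuit of depth $t$ applied to a product state gives range $2t$, whether or not its gates respect the symmetry. We call $P$ *unbiased* if $\mathbb E_P|\psi\rangle\langle\psi|=\Pi_{\mathcal S}/d$.

***Simulation Error Bounds.*** We begin with the half-filled sector, $\sum_iZ_i=0$. Put

$$
\Gamma=\max\{n/r,\;n^2/r^3\}.
$$

**Theorem 1 (Optimal overhead at half filling).** *Let $4\le r\le n$.*

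1. *Every range-$r$ ensemble in the half-filled sector has $\kappa(P)\ge\Gamma/96$.*
2. *An explicit range-$r$ ensemble in this sector, preparable in depth $\mathcal O(r)$, has $\kappa(P)=\mathcal O(\Gamma)$.*
3. *Every unbiased range-$r$ ensemble in this sector has $\kappa(P)\ge n^2/(24r^2)$.*

A bounded overhead thus requires linear depth. Part 3 covers the obvious strategy of applying a random number-conserving circuit to a random basis state. That strategy misses the optimum by a factor $\Omega(\min\{r,n/r\})$.

The obstruction produces real long-time errors for every nearest-neighbor target.

**Theorem 2 (Long-time error at half filling).** *Let $U$ be a product of evolutions, of total duration at most $\Delta t$, under nearest-neighbor Hamiltonians whose terms conserve particle number and have norm at most $1$. Let $4\le r\le n$ and $M\Delta t\le n/20$. There is a number-conserving $V$ with*

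$$
\ell(U^\dagger V,\psi)\le\frac{2}{\Gamma M^2}\ \text{ for every half-filled range-}r\text{ state }\psi,\qquad C_{\mathcal S}(U^{-M}V^M)\ge\frac1{300}.
$$

*If $r\le\sqrt n$, then $V$ can be taken to differ from $U$ by one layer of $Z$ rotations. Distinguishing $U$ from $V$ with success probability $2/3$ takes at least $\Gamma M^2/18$ single-step experiments on such states, even with adaptively chosen inputs and joint measurements.*

The factor $\Gamma M^2$ that Eq. (1) places in front of the training cost is therefore optimal up to a constant.

Next let $\mathcal S$ be the singlet sector, of total spin zero. Here short-range ensembles have infinite overhead, so we ask for less. Define

$$
\varrho_\varepsilon(n,r)=\sup_{P\text{ of range }r}\ \ \inf_{E:\ C_{\mathcal S}(E)\ge\varepsilon}C_P(E).
$$

This is how low the expected cost must go, with the best data, to certify a single-step error below $\varepsilon$.

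**Theorem 3 (Optimal cost threshold for singlets).** *There is an absolute constant $c>0$, and for each $\varepsilon\in(0,1]$ a constant $\beta_\varepsilon$, such that:*

1. *$\varrho_\varepsilon(n,r)=0$ if $r\le c\sqrt n$.*
2. *$\varrho_\varepsilon(n,r)\le4\,(r/n)^{n/(32r)}$ if $r\le cn$.*
3. *$\varrho_\varepsilon(n,r)\ge(r/n)^{\beta_\varepsilon n/r}$ if $\beta_\varepsilon\sqrt n\le r\le n/2$.*

*In parts 1 and 2, a single $SU(2)$-symmetric $E$ with $C_{\mathcal S}(E)=1$ meets the bound on every range-$r$ singlet.*

For fixed $\varepsilon$, an inverse-polynomial threshold therefore first becomes available at range $\Theta(n\log\log n/\log n)$. Long-range training states can nevertheless be very simple.

**Theorem 4 (Random singlet pairs).** *Every singlet ensemble of range $r<n/2$ has $\kappa(P)=\infty$. The ensemble that places a two-qubit singlet on each pair of a uniformly random perfect matching has $\kappa(P)\le(n+2)/(n-1)$.*

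***Training Ensembles.*** The short-range constructions share one idea. A small loss on $\psi$ means that $\psi$ is nearly an eigenvector of $E$, but it does not fix the eigenvalue. To tie the eigenvalues together, we join each state to a common reference by a short curve of range-$r$ states, and we train along these curves. This combines the Mandelstam–Tamm inequality [13] with the canonical-path method for Markov chains [14].

At half filling, the curves sort a random bit string into the Néel string by rearranging blocks of at most $r$ sites. The training states are products of two-term superpositions, one per block. A round of rearrangement has length $\mathcal O(\sqrt{n/r})$ and moves up to order $r$ particles across each cut. A typical string has an excess of order $\sqrt n$ particles on one side of a cut, so it needs $\mathcal O(1+\sqrt n/r)$ rounds. The squared length of the curve is then $\mathcal O(\Gamma)$.

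For singlets we use valence-bond solids [15] whose bonds carry spins of order $\sqrt n$, followed by random permutations inside blocks. The states of Theorem 4 need depth $\mathcal O(n)$ on a chain and constant depth with arbitrary connectivity. Random pairings have been used before for shadow tomography with number conservation [16].

***Discussion.*** Restricting shallow training data to a sector can be much more costly than ignoring the symmetry. Unrestricted random product states control the sector cost with a factor $\mathcal O(\sqrt n)$ at half filling and $\mathcal O(n^{3/2})$ for singlets (Appendix A). They do, however, require the model to fit the other sectors too. Our results give the price of avoiding that requirement.

The bounds are worst-case over models, and a narrow ansatz may exclude the bad ones. For $r\le\sqrt n$, Theorem 2 shows that this means excluding even certain small $Z$ rotations.

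On a lattice of side $L$ in $D$ dimensions, lexicographic ordering turns depth $t$ into range $2tL^{D-1}$. The impossibility statements of Theorems 1 and 3 then apply with $n/r=L/(2t)$. We do not know whether they are sharp there. Other fillings, and state preparation with measurement and feedback, also remain open.

---

# Supplementary Material

## Appendix A: Cost functions and generalization within a sector

Write $\|A\|_{\mathcal S}=\tau(A^\dagger A)^{1/2}$. For any $\lambda\in\mathbb C$, expanding the squares gives

$$
\|(E-\lambda)\psi\|^2=\ell(E,\psi)+|\langle\psi|E|\psi\rangle-\lambda|^2,\qquad 
\|E-\lambda\|_{\mathcal S}^2=C_{\mathcal S}(E)+|\tau(E)-\lambda|^2. \tag{A1}
$$

The quantity $\sqrt{C_{\mathcal S}(U^\dagger V)}$ is the trace distance between the Choi states of $U$ and $V$ on $\mathcal S$. It is therefore a bi-invariant pseudometric, and by (A1) it is at most $\|U-V\|_{\mathcal S}$. The triangle inequality gives $C_{\mathcal S}(U^{-M}V^M)\le M^2C_{\mathcal S}(E)$.

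For a fixed architecture with $K$ parameterized local gates and any $P$, Ref. [5] shows that, with probability at least $1-\delta$ over $N$ independent samples,

$$
C_P\le\widehat C+\mathcal O\!\left(\sqrt{K\log K/N}+\sqrt{\log(1/\delta)/N}\right).
$$

Together these facts prove Eq. (1).

By (A1), $C_{\mathcal S}$ is at most $2^n/d$ times the corresponding cost on the full Hilbert space. The latter is at most twice the expected cost on Haar-random product states [6]. Since $2^n/d$ is $\Theta(\sqrt n)$ at half filling and $\Theta(n^{3/2})$ for singlets, this gives the comparison made in the Discussion.

Now let $G$ be Hermitian and preserve $\mathcal S$. Let $g,g'$ be independent uniformly random eigenvalues of $G|_{\mathcal S}$. Then

$$
\ell(e^{-i\theta G},\psi)\le\theta^2\,\mathrm{Var}_\psi G,\qquad C_{\mathcal S}(e^{-i\theta G})=\mathbb E\,[1-\cos\theta(g-g')]. \tag{A2}
$$

If $\tau(G)=0$, letting $\theta\to0$ yields

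$$
\kappa(P)\ge\tau(G^2)\big/\mathbb E_{\psi\sim P}\mathrm{Var}_\psi G. \tag{A3}
$$

The next lemma is the tool for both short-range constructions.

**Lemma A.1 (Training along curves).** *Let $x$ be a random label with finitely many values. For each $x$, let $\psi_x(s)$, $0\le s\le\Lambda_x$, be a continuous, piecewise smooth curve of unit vectors in $\mathcal S$, with speed at most $1$ and with $\psi_x(0)=\psi_0$. Let $\sigma$ be the average density matrix of the endpoints $\psi_x(\Lambda_x)$, and suppose $\mathbb E\Lambda_x^2>0$.*

*Let $P$ be the equal mixture of two ensembles. The first, $P_0$, outputs the endpoint for a random $x$. The second, $P_1$, draws $x$ with its probability reweighted by $\Lambda_x^2$ and outputs $\psi_x(s)$ for a uniform $s$. Then for every unitary $E$, with $\lambda_0=\langle\psi_0|E|\psi_0\rangle$,*

$$
\mathrm{Tr}\big[\sigma\,(E-\lambda_0)^\dagger(E-\lambda_0)\big]\le(2+8\,\mathbb E\Lambda_x^2)\,C_P(E).
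$$

*Proof.* Along a curve, put $\lambda(s)=\langle\psi(s)|E|\psi(s)\rangle$. Since the norm of $\psi(s)$ is constant,

$$
\dot\lambda=\langle\dot\psi|(E-\lambda)|\psi\rangle+\langle\psi|(E-\lambda)|\dot\psi\rangle .
$$

Both $(E-\lambda)\psi$ and $(E-\lambda)^\dagger\psi$ have norm $\sqrt{\ell(E,\psi)}$. Hence $|\dot\lambda|\le2\sqrt{\ell(E,\psi)}$, and Cauchy–Schwarz gives

$$
|\lambda(\Lambda_x)-\lambda_0|^2\le4\Lambda_x\int_0^{\Lambda_x}\ell(E,\psi_x(s))\,ds .
$$

Apply (A1) at the endpoint and average over $x$. The left side of the claim is then at most $C_{P_0}(E)+4\,\mathbb E[\Lambda_x^2]\,C_{P_1}(E)$. Each of these two costs is at most $2C_P(E)$. ∎

## Appendix B: Proofs of the main theorems

### 1. Training with half-filled input states

Define the heights $h_j=\sum_{i\le j}Z_i$. On $\mathcal S$ we have $h_0=h_n=0$, and we set $h_j=0$ for $j>n$. With $u_j=h_j/\sqrt n$, let

$$
A=\frac1n\sum_{j=1}^{n-1}u_j,\qquad G=\frac1n\sum_{j=1}^{n-1}\sin u_j .
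$$

The operator $A$ is a linear combination of the $Z_i$ and generates the Lieb–Schultz–Mattis twist [17]. Its bounded version $G$ is needed when $r>\sqrt n$.

#### a. Lower bounds

**Lemma B.1 (Fluctuations over the sector).** *We have $\tau(A)=\tau(G)=0$, $\ \tau(A^2)\ge1/12$, $\ \tau(A^4)\le3/4$ and $\tau(G^2)\ge1/48$.*

*Proof.* Under $\tau$ the spins form a uniformly random balanced string. The means vanish by spin-flip symmetry.

Put $s_j=\min\{j,n-j\}/n$. Then $\tau(u_j^2)=\frac{j(n-j)}{n(n-1)}\ge s_j^2$. A convex function of a sample sum has no larger expectation without replacement than with replacement [18]. Hence $\tau(u_j^4)\le3s_j^2\le3/4$, and Minkowski's inequality gives the bound on $\tau(A^4)$. Since $u\sin u\ge u^2-u^4/6$, we also obtain

$$
\tau(u_j\sin u_j)\ge\tfrac12\tau(u_j^2).
$$

By exchangeability, the conditional mean of $u_i$ given $u_j$ is $\frac iju_j$ for $i\le j$ and $\frac{n-i}{n-j}u_j$ for $i>j$. Summing over $i$ gives $\mathbb E[A\mid u_j]=u_j/2$. Therefore

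$$
\tau(A^2)=\frac1{2n}\sum_j\tau(u_j^2)=\frac{n+1}{12n},\qquad 
\tau(GA)=\frac1{2n}\sum_j\tau(u_j\sin u_j)\ge\tfrac12\tau(A^2).
$$

Cauchy–Schwarz now gives $\tau(G^2)\ge\tau(A^2)/4$. ∎

**Lemma B.2 (Fluctuations in short-range states).** *Every half-filled range-$r$ state satisfies $\mathrm{Var}_\psi G\le2/\Gamma$ and $\mathrm{Var}_\psi A\le2r^3/n^2$. Every unbiased ensemble of such states satisfies $\mathbb E_P\mathrm{Var}_\psi A\le2r^2/n^2$.*

*Proof.* Measure $\psi$ in the computational basis. The height $h_j$ depends on the sites $[1,j]$. Because the total charge is fixed, $h_{j'}=-\sum_{i>j'}Z_i$ depends only on $[j'+1,n]$. Thus $h_j$ and $h_{j'}$ are independent whenever $j'\ge j+r$. For any real function $f$ this gives

$$
\mathrm{Var}_\psi\Big(\frac1n\sum_jf(u_j)\Big)\le\frac{2r}{n^2}\sum_j\mathrm{Var}_\psi f(u_j). \tag{B1}
$$

The variables $h_j$ and $h_{j+r}$ are independent and never differ by more than $r$. So $h_j$ always lies within $r$ of any one value that $h_{j+r}$ takes with positive probability. It follows that $\mathrm{Var}_\psi u_j\le r^2/n$ and $\mathrm{Var}_\psi\sin u_j\le\min\{1,r^2/n\}$. Inserting these in (B1) proves the first two claims.

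Independence also gives $\mathrm{Var}_\psi h_j\le\langle(h_j-h_{j+r})^2\rangle_\psi$. For unbiased $P$, the right side averages to $\tau((h_j-h_{j+r})^2)\le r$. Now (B1) proves the last claim. ∎

Parts 1 and 3 of Theorem 1 follow from these two lemmas and (A3), applied to $G$ and to $A$ respectively.

#### b. An optimal ensemble

*Proof of Theorem 1, part 2.* Let $w=2\lfloor r/4\rfloor$, so that $w$ is even and $r/4\le w\le r/2$. We use two partitions of the chain. One is cut at the even multiples of $w$ and the other at the odd multiples, and both are also cut at $0$ and $n$. Each has at most $4n/r$ blocks, all of length at most $r$.

A balanced string is a path $h$ with steps $\pm1$ and $h_0=h_n=0$. The Néel string is the path $z_j=j\bmod2$. A *round* on a partition acts on each block, with end cuts $a<b$, by setting

$$
h^-_j=\max\{h_a-(j-a),\,h_b-(b-j)\},\qquad h^+_j=\min\{h_a+(j-a),\,h_b+(b-j)\},
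$$

$$
h'_j=\max\{h^-_j,\ \min\{z_j,h^+_j\}\}.
$$

Maxima and minima of paths of equal parity are again paths. Also $h^-=h^+=h$ at $a$ and $b$. So $h'$ is a balanced string with the same charge as $h$ in every block.

Let $H$ be the largest value of $|h|$ at the cuts of the current partition, and let $H'=\max\{H-w,0\}$. Consider an interior cut $e$ of the other partition. Each end of the block containing $e$ is either at distance $w$ from $e$ or is an end of the chain. Hence $h^-_e\le H'$ and $h^+_e\ge-H'$. Since $z_e=0$, we get $|h'_e|\le H'$. If $H=0$, then $h^-\le z\le h^+$ everywhere, and so $h'=z$.

Alternating the two partitions therefore takes any string $x$ to the Néel string in at most $2+H_x/w$ rounds, where $H_x=\max_j|h_j(x)|$.

Join consecutive strings $y,y'$ by the curve

$$
\bigotimes_{B:\ y_B\ne y'_B}\big(\cos s\,|y_B\rangle+\sin s\,|y'_B\rangle\big)\ \otimes\bigotimes_{B:\ y_B=y'_B}|y_B\rangle,\qquad0\le s\le\pi/2,
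$$

where $B$ runs over the blocks of that round. These states are half filled and have range $r$. Each block is prepared by one rotation and $\mathcal O(r)$ nearest-neighbor CNOT, SWAP and $X$ gates. The derivatives in different blocks are orthogonal, so the curve has length at most $\frac\pi2\sqrt{4n/r}$.

Concatenating and reversing these curves joins the Néel state to $|x\rangle$ with length

$$
\Lambda_x\le\pi\sqrt{n/r}\,(2+4H_x/r).
$$

For uniform $x$ and integer $a\geq1$, the reflection principle gives

$$
\Pr[H_x\ge a]\le2\binom n{n/2+a}\Big/\binom n{n/2}\le2e^{-a^2/n}.
$$

Thus $\mathbb EH_x^2=\mathcal O(n)$ and $\mathbb E\Lambda_x^2=\mathcal O(\Gamma)$. The endpoints average to $\sigma=\Pi_{\mathcal S}/d$. Lemma A.1 and (A1) give $C_{\mathcal S}\le\mathcal O(\Gamma)\,C_P$. ∎

#### c. Long-time error

*Proof of Theorem 2.* Let $\mathsf H$ be one of the Hamiltonians that make up $U$. Its term on the sites $j,j+1$ commutes with $h_i$ for all $i\ne j$. Its off-diagonal part exchanges those two sites and changes $h_j$ by $2$. Each column of $[\mathsf H,G]$ therefore has at most $n$ nonzero entries, each of modulus at most $2n^{-3/2}$. This gives $\|[\mathsf H,G]\|_{\mathcal S}\le2/n$. Consequently $G_t=U^{-t}GU^t$ satisfies $\|G_t-G\|_{\mathcal S}\le2t\Delta t/n$.

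Take $V=Ue^{-iG/M}$. The bound on the loss follows from (A2) and Lemma B.2. Since $U^{-M}V^M=e^{-iG_{M-1}/M}\cdots e^{-iG_0/M}$,

$$
\|U^{-M}V^M-e^{-iG}\|_{\mathcal S}\le\frac1M\sum_{t<M}\frac{2t\Delta t}n\le\frac1{20}.
$$

We have $\|G\|\le1$, and $1-\cos y\ge y^2/3$ for $|y|\le2$. So (A2) and Lemma B.1 give $C_{\mathcal S}(e^{-iG})\ge1/72$. By the triangle inequality,

$$
C_{\mathcal S}(U^{-M}V^M)\ge\big(72^{-1/2}-\tfrac1{20}\big)^2>\tfrac1{300}.
$$

If $r\le\sqrt n$, we may instead take $V=Ue^{-i\theta A/M}$ with $\theta^2=1/6$. Lemma B.2 again bounds the loss, and the commutator estimate also holds for $A$. From $1-\cos y\ge y^2/2-y^4/24$ and $\mathbb E(g-g')^4\le8\tau(A^4)\le6$, we get $C_{\mathcal S}(e^{-i\theta A})\ge\theta^2/12-\theta^4/4=1/144$. The final error is at least $(1/12-\theta/20)^2>1/300$.

It remains to count experiments. In each one, the learner uses its classical record to select a half-filled range-$r$ state and receives that state evolved by one unknown step. Between experiments it may process all its systems arbitrarily.

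Consider the root fidelity between the learner's states under the two hypotheses. It is a sum over classical records. An experiment multiplies each summand by at least $\sqrt{1-\ell_*}$, where $\ell_*=2/(\Gamma M^2)$, and processing cannot decrease the sum. We may assume $\ell_*<1$, since otherwise the claim is trivial. After $\nu$ experiments the trace distance is then at most $\sqrt{\nu\ell_*}$. Success with probability $2/3$ needs trace distance $1/3$, so $\nu\ge\Gamma M^2/18$. ∎

### 2. Training with short-range singlet states

The *spin* of a set of sites is its total-spin quantum number. The spins of nested or disjoint sets commute, and on $\mathcal S$ a set and its complement have the same spin. Write $j_a$ for the spin of $[1,a]$.

The multiplicity of spin $j$ among $k$ qubits, and the dimension of $\mathcal S$, satisfy

$$
\mu(k,j)=\frac{2j+1}{k/2+j+1}\binom k{k/2+j}=\mathcal O\big((2j+1)\,2^kk^{-3/2}\big),\qquad d=\mu(n,0)=\Theta(2^nn^{-3/2}). \tag{B2}
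$$

Under $\tau$, the event $j_a=j$ has probability $\mu(a,j)\mu(n-a,j)/d$. Hence

$$
\Pr\nolimits_\tau[j_a\le J]=\mathcal O\big((J+1)^3n^{-3/2}\big)\qquad\text{for }n/4\le a\le3n/4. \tag{B3}
$$

This typical size $j_a\sim\sqrt n$ also underlies the entanglement computed in Ref. [11].

We will use the following coupling rule twice. Suppose two systems are in a product of rotation-invariant states, with spins $j$ and $j'$. By Schur's lemma both spin factors are maximally mixed. Their total spin $b$ therefore has the distribution

$$
p(b\mid j,j')=\frac{2b+1}{(2j+1)(2j'+1)},\qquad b=|j-j'|,\dots,j+j'. \tag{B4}
$$

#### a. Most of the sector is nearly invisible

**Lemma B.3.** *In a range-$r$ singlet, $j_a\le r/2$ with certainty for every $a$.*

*Proof.* This is clear if $a+r\ge n$. Otherwise, let $j'$ be the spin of $[a+r+1,n]$. The marginals on $[1,a]$ and $[a+r+1,n]$ are rotation invariant and uncorrelated, so the spin $b$ of their union obeys (B4). But $b$ is also the spin of the $r$ remaining sites, so $b\le r/2$. The value $b=j_a+j'$ has positive conditional probability, and the claim follows. ∎

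**Lemma B.4.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. If $r\le c_\eta n$, there is a projector $Q\le\Pi_{\mathcal S}$ with $\tau(Q)\ge1-\eta$ such that every range-$r$ singlet satisfies*

$$
\|Q\psi\|^2\le(r/n)^{n/(32r)} .
$$

*If $r\le c_\eta\sqrt n$, then $Q$ can be chosen so that $Q\psi=0$ for all such states.*

*Proof.* For the last claim, take the projector onto $j_{n/2}>r/2$ and use Lemma B.3 and (B3).

For the first claim, let $m=\lfloor n/(4r)\rfloor$ and $a_k=\lceil n/4\rceil+2(k-1)r$ for $1\le k\le m$. All $a_k$ lie in $[n/4,3n/4]$. Let $b_k$ be the spin of $[a_k+1,a_k+r]$. For a constant $\alpha\le1$, put $J=\alpha\sqrt n$ and $B=\sqrt r/\alpha$, and define the commuting events

$$
\mathcal A_k=\{\,j_{a_k}\ge J\ \text{ and }\ b_k\le B\,\}.
$$

We require $r/n\le\alpha^8/64$, which ensures $1\le B\le J/2$. Let $Q$ project, within $\mathcal S$, onto the event that at least $m/2$ of the $\mathcal A_k$ occur.

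*The weight of $Q$ in the sector.* Permutation symmetry and zero total spin give $\tau(\mathbf S_x\cdot\mathbf S_y)<0$ for $x\ne y$. Hence $\tau(b_k(b_k+1))\le3r/4$. By Markov's inequality and (B3), each $\mathcal A_k$ fails with probability $\mathcal O(\alpha^2)$. Choose $\alpha$ so that this is at most $\eta/2$. A second use of Markov's inequality gives $\tau(Q)\ge1-\eta$.

*The weight of $Q$ in a range-$r$ singlet.* As in Lemma B.3, $b_k$ obeys (B4), with $j=j_{a_k}$ and $j'$ the spin of $[a_k+r+1,n]$. The event $\mathcal A_k$ forces $j\ge J$ and $j'\ge J-B\ge J/2$. Therefore

$$
\Pr\nolimits_\psi[\mathcal A_k]\le\frac{(B+1)^2}{2J^2}\le\frac{2r}{\alpha^4n}=:p .
$$

The events $\mathcal A_1,\dots,\mathcal A_{k-1}$ are measured on $[1,a_k-r]$. On $\mathcal S$, the event $\mathcal A_k$ can be measured on $[a_k+1,n]$, because $j_{a_k}$ equals the spin of that interval. These two regions are uncorrelated, so the events are mutually independent. Using $m\ge n/(8r)$ and $4p\le(r/n)^{1/2}$, we conclude that

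$$
\|Q\psi\|^2\le2^mp^{m/2}=(4p)^{m/2}\le(r/n)^{n/(32r)}. \qquad∎
$$

*Proof of Theorem 3, parts 1 and 2.* Take $\eta=1/2$. For $c$ small enough, the rank of $Q$ is at least $\max\{2,d/2\}$. Sums of $k\ge2$ unit complex numbers fill the disc of radius $k$. We can therefore choose a unitary $E$ that is the identity outside the range of $Q$ and has $\tau(E)=0$. It commutes with $SU(2)$ and has $C_{\mathcal S}(E)=1$. By (A1), $\ell(E,\psi)\le\|(E-1)\psi\|^2\le4\|Q\psi\|^2$. ∎

#### b. An ensemble with the matching exponent

*Proof of Theorem 3, part 3.* Coupling the qubits one at a time gives an orthonormal basis of $\mathcal S$ indexed by the Dyck paths $(2j_a)_{a=0}^n$. A uniformly random Dyck path with $n$ steps has expected height $\mathcal O(\sqrt n)$ [19]. So there is an integer $J=\mathcal O_\varepsilon(\sqrt n)$ with

$$
\Pr\nolimits_\tau[\max_aj_a>J]\le\varepsilon/8. \tag{B5}
$$

Let $q=4\lfloor r/16\rfloor$. For $\beta_\varepsilon$ large enough, $r/8\le q\le r/4$ and $J\le q/4$. Put $m=\lfloor n/q\rfloor$ and cut the chain at $q,2q,\dots,(m-1)q$. This gives $m$ blocks with even lengths $q_k\in[q,2q)$. Window $k$ consists of the $q$ sites centered on cut $k$. The windows are disjoint.

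*The states.* Start from the product $\psi_0$ of singlets on the pairs $(1,2),(3,4),\dots$. Choose $s_1,\dots,s_{m-1}$ independently and uniformly from $\{0,\dots,J\}$, and set $s_0=s_m=0$. In each half of window $k$, fix one irreducible subspace of spin $s_k$. It exists because $s_k\le q/4$. Replace the state of the window by the singlet $\omega_k$ formed from these two subspaces. Finally, permute the qubits of each block uniformly at random. Let $\sigma$ be the average of the resulting states.

*The curves.* First move each window to $\omega_k$ along an arc of length at most $\pi$ in its own singlet space. Then switch on each block permutation using its principal logarithm, which has norm at most $\pi$ and commutes with rotations. The total length is at most $2\pi m$.

Every state on this curve is a singlet, obtained by applying block unitaries to a product over windows and pairs. Any $r\ge4q$ consecutive sites contain a whole block, and no window reaches both sides of a block. All these states therefore have range $r$.

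*The average state.* Let $\Pi_{\mathbf s,\mathbf b}$ project onto the singlets with cut spins $\mathbf s$ and block spins $\mathbf b$. It is nonzero exactly when every triple $(s_{k-1},b_k,s_k)$ obeys the triangle rule. Since spin coupling is multiplicity free, its range is then the tensor product of the block multiplicity spaces, of dimension $\prod_k\mu(q_k,b_k)$. By Schur–Weyl duality, this range is an irreducible representation of the block permutations. Different $\mathbf b$ give inequivalent representations.

Fix $\mathbf s$ and measure $b_1,b_2,\dots$ in order before applying the permutations. Given $b_1,\dots,b_{k-1}$, the right half of $\omega_{k-1}$ is still rotation invariant. It is also uncorrelated with the left half of $\omega_k$, which has not been touched. So $b_k$ obeys (B4), and $\mathbf b$ has probability $\prod_kp(b_k\mid s_{k-1},s_k)$. Schur's lemma now gives

$$
\sigma=\frac1{(J+1)^{m-1}}\sum_{\mathbf s,\mathbf b}\ \prod_{k=1}^m\frac{2b_k+1}{(2s_{k-1}+1)(2s_k+1)\,\mu(q_k,b_k)}\ \Pi_{\mathbf s,\mathbf b}.
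$$

Let $\Pi_J=\sum_{\mathbf s,\mathbf b}\Pi_{\mathbf s,\mathbf b}$, summed over the same $\mathbf s\in\{0,\dots,J\}^{m-1}$. By (B2), for an absolute constant $c_1>0$,

$$
d\,\sigma\ \ge\ \frac{c_1^m\,q^{3m/2}}{(2J+1)^{3(m-1)}\,n^{3/2}}\ \Pi_J\ \ge\ (c_2\,q/n)^{3m/2}\,\Pi_J ,
$$

where $c_2>0$ depends only on $\varepsilon$.

*Conclusion.* By (B5), $\tau(\Pi_J)\ge1-\varepsilon/8$. Let $P$ be the ensemble of Lemma A.1. Using $\|E-\lambda_0\|\le2$,

$$
C_{\mathcal S}(E)\le\|E-\lambda_0\|_{\mathcal S}^2\le\frac\varepsilon2+\Big(\frac n{c_2q}\Big)^{3m/2}(2+32\pi^2m^2)\,C_P(E).
$$

We have $m\le n/q\le8n/r$ and $n/r\ge2$. So $C_{\mathcal S}(E)\ge\varepsilon$ implies $C_P(E)\ge(r/n)^{\beta_\varepsilon n/r}$ once $\beta_\varepsilon$ is large enough. ∎

### 3. Training with random singlet pairs

*Proof of Theorem 4.* There is a singlet with $j_{n/2}=n/4$. If $r<n/2$, Lemma B.3 shows that it is orthogonal to every range-$r$ singlet. Flipping the sign of this one vector gives $C_P=0$ and $C_{\mathcal S}>0$, so $\kappa(P)=\infty$.

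For the second claim we reduce to a second-moment eigenvalue, as is done for unbiased ensembles in Ref. [9]. Put $k=n/2$, and let $|\mathfrak m\rangle$ be the product of singlets on a perfect matching $\mathfrak m$. Qubit permutations act irreducibly on $\mathcal S$, so this ensemble is unbiased. The overlaps are

$$
|\langle\mathfrak m|\mathfrak m'\rangle|^2=4^{\mathrm{loops}(\mathfrak m,\mathfrak m')-k},
$$

where $\mathrm{loops}$ counts the cycles in the union of the two matchings [20].

We use the following known spectrum [21]. The matrix $(z^{\mathrm{loops}(\mathfrak m,\mathfrak m')})$ has the eigenvalues $\prod_{(i,j)\in Y}(z+2j-i-1)$, where $Y$ runs over the Young diagrams with $k$ boxes, $i$ is the row and $j$ is the column. The one-row diagram occurs once and corresponds to the constant vector.

At $z=4$, the one-row diagram gives $\prod_{t=1}^k(2t+2)$. Diagrams with more than four rows give zero. Every other diagram has positive factors and contains the box $(2,1)$, whose factor is $3$. List its remaining $k-1$ boxes row by row. The $t$-th box lies in a column $j\le t$, so its factor is at most $2t+2$. Every eigenvalue other than the largest is therefore at most $3/(2k+2)=3/(n+2)$ times the largest.

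Now consider the map $\Phi(X)=\mathbb E_{\mathfrak m}\,\langle\mathfrak m|X|\mathfrak m\rangle\,|\mathfrak m\rangle\langle\mathfrak m|$ on operators on $\mathcal S$. It is positive semidefinite for the Hilbert–Schmidt inner product. Its nonzero spectrum is that of the matrix of squared overlaps, divided by the number of matchings. Its largest eigenvalue is thus $1/d$, with eigenvector $\Pi_{\mathcal S}$, and all its other eigenvalues are at most $\frac3{(n+2)d}$.

Write $E|_{\mathcal S}=\tau(E)\Pi_{\mathcal S}+E_0$. Then $E_0$ is traceless and $\mathrm{Tr}[E_0^\dagger E_0]=d\,C_{\mathcal S}(E)$. It follows that

$$
1-C_P(E)=\mathrm{Tr}[E^\dagger\Phi(E)]\le|\tau(E)|^2+\frac3{n+2}\,C_{\mathcal S}(E).
$$

Rearranging gives $C_P(E)\ge\frac{n-1}{n+2}\,C_{\mathcal S}(E)$. ∎
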